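# A short proof that non-degenerate generalized depth three circuits can be learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f=T_1+\dots+T_s$, where each $T_i$ is a homogeneous degree $d$ polynomial in $m$ linear forms in $n$ variables. Bhargava, Garg, Kayal and Saha [BGKS22] showed that, under three non-degeneracy conditions, a black box for $f$ can be converted into black boxes for the $T_i$ in randomized polynomial time. We give a short, self-contained proof of their theorem. It uses fewer hypotheses and needs only a field of polynomial size.

We view $f$ as a symmetric tensor and find the linear maps that preserve its symmetry when applied to its first few indices. Any such map turns each $T_i$ into a polynomial whose derivatives lie in the span of those of $T_i$, and hence into a multiple of $T_i$. The summands can therefore be read off from eigenspaces. We also give a short treatment of random circuits, without combinatorial designs.

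## 1 Introduction

To learn an arithmetic circuit is to recover it from evaluations of the polynomial it computes. This is hard in the worst case even for small depth, since it includes computing tensor rank [Hås90]. Efficient algorithms are often available for circuits in general position. Jennrich's algorithm for tensor decomposition [Har70, LRA93] is the standard example. Kayal and Saha [KS19] obtained such an algorithm for sums of products of linear forms, and [BGKS22] replaced the products by arbitrary polynomials in a few linear forms. This paper gives a simpler proof of the last result.

### 1.1 The model and the results

A homogeneous *generalized depth three circuit* over a field $\mathbb F$ is an expression
$$f=T_1+\dots+T_s,\qquad T_i=g_i(\ell_{i1},\dots,\ell_{im})\neq 0 .$$
Here each $g_i$ is a form (a homogeneous polynomial) of degree $d$ in $\mathbf z=(z_1,\dots,z_m)$, and the $\ell_{ij}$ are linear forms in $\mathbf x=(x_1,\dots,x_n)$. We call the circuit *non-degenerate* if it meets the three conditions of [BGKS22], which are stated in Section 2.1.

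**Theorem 1.1** ([BGKS22, Theorem 1.1], with a smaller field)**.** *Let $n\ge (md)^2$ and $s\le n^{d/4}$. Let $\mathbb F$ have characteristic $0$ or greater than $d$, and let $|\mathbb F|\ge 10dn^2s^2$. Given a black box for a polynomial $f=T_1+\dots+T_s$ computed by a non-degenerate generalized depth three circuit, a randomized algorithm outputs black boxes for $T_1,\dots,T_s$, in some order, in time $\mathrm{poly}(n,m,d,s)$.*

**Remarks.**

1. The statement in [BGKS22] assumes $|\mathbb F|\ge\mathrm{poly}(n^d,s)$. Their Appendix C sketches a reduction to polynomial field size under modified conditions.
2. The computational model is theirs. The parameters are known, we count queries and field operations, and we may diagonalize a matrix that is diagonalizable over $\mathbb F$. Diagonalization reduces to univariate root finding, which takes randomized polynomial time over finite fields and over $\mathbb Q$.
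3. We never use the two direct sum assumptions in their first condition. In fact, we deduce Theorem 1.1 from Theorem 2.1, in which the $T_i$ need not be polynomials in few linear forms.

### 1.2 Techniques and proof overview

Regard forms as symmetric tensors, and fix $t<d/2$. Flatten $T_i$ into a matrix whose rows are labelled by the first $t$ indices, and let $C_i$ be its column space. Non-degeneracy has two consequences (Lemma 1): the spaces $C_i$ are independent, and each $T_i$ is determined up to a scalar by the span of its order $t$ derivatives.

Apply a linear map $X$ on $C_1\oplus\dots\oplus C_s$ to the first $t$ indices of $f$, and require the result to be symmetric in its first $t+1$ indices. This is a linear condition on $X$. By independence, it passes to each summand. So $XT_i$ is symmetric in positions $1,\dots,t+1$. It is also symmetric in positions $t+1,\dots,d$, which $X$ did not touch. These two ranges overlap, so $XT_i$ is a symmetric tensor, that is, a polynomial.

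The order $t$ derivatives of this polynomial are combinations of those of $T_i$, so $XT_i=\lambda_iT_i$. Thus the $C_i$ are the common eigenspaces of the solutions $X$ (Lemma 2). Projecting $f$ onto $C_i$ gives $T_i$.

**Comparison with previous works.** The proof in [BGKS22] works with spaces $U,V$ of derivatives of order $k$ and $k+1$, whose elements are available only as black boxes. It decomposes the pair $(U,V)$ using its adjoint algebra. We keep their plan of solving a linear system and then diagonalizing. Our system can be read as an adjoint algebra for the derivatives of *low degree*, with one of the two unknown maps eliminated. The simplification comes from this move to low degree and from treating $XT_i$ as a polynomial.

| Step | In [BGKS22] | Here |
|---|---|---|
| Solutions do not mix the summands | Lemma 2, the direct sums in Condition 1, and the proof of Theorem 2.1 | No separate step, since $XT_i=\lambda_iT_i$ |
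| The decomposition is unique | Indecomposable decompositions and Lemma 23 | Not needed |
| Passing from $g_i$ to $T_i$ | Proposition 25 and Corollaries 26 and 27 | The chain rule |
| Computing with derivative spaces | Linear algebra on black boxes (Lemma 28 and Corollary 29) | Explicit vectors, obtained by sampling |

For random circuits, one Kronecker product replaces their Nisan–Wigderson designs. One projection, in equation (1) below, replaces their duality argument with the apolar inner product.

### 1.3 Related work

The proof in [BGKS22] is the only earlier proof of Theorem 1.1 that we know. It follows the framework of [KS19, GKS20], which was later made robust to noise in [CGKMS24].

For $t=1$, our solution space is Harrison's *center* of a form [Har75]. The center governs splittings into forms in disjoint sets of variables, and [HLYZ20] uses it algorithmically. Kleppe [Kle05] studies such splittings through the same matrix algebra, relates it to forms whose derivatives lie in the span of those of $f$, and considers higher-order variants. Our Lemma 2 applies this circle of ideas to $t$ indices at once, which allows the summands to share variables.

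Wang [Wan18] showed that a generic complex form is determined by the span of its order $t$ derivatives when $t\le d/2-1$. In the tensor literature, our model is called a symmetric block term decomposition. Kileel and Pereira [KP19] approach it by a flattening followed by a power iteration.

### 1.4 Roadmap of the paper

Section 2 is the whole proof of Theorem 1.1. Section 3 is a supplement showing that random circuits meet the hypotheses. Section 4 lists open problems.

## 2 The learning algorithm and its analysis

Throughout, $\mathbb F$ has characteristic $0$ or greater than $d$. Besides linear algebra and interpolation, we use only the Schwartz–Zippel lemma [Sch80, Zip79]: a nonzero polynomial of degree at most $e$ vanishes with probability at most $e/|S|$ when its variables are drawn independently and uniformly from a finite set $S\subseteq\mathbb F$.

For $w\in[n]^r$, put $\partial_w=\partial_{x_{w_1}}\cdots\partial_{x_{w_r}}$. Write $\langle\partial^{=r}p\rangle$ for the span of the $\partial_wp$ with $w\in[n]^r$. We identify a form $p$ of degree $r\le d$ with the unique symmetric tensor $(p_w)_{w\in[n]^r}$ such that $p=\sum_wp_wx_{w_1}\cdots x_{w_r}$. Explicitly, $p_w=\partial_wp/r!$.

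For any tensor $p$, let $[p]_r$ be the matrix whose rows are labelled by the first $r$ indices and whose columns are labelled by the rest. If $p$ is a form of degree $d$, then row $w$ of $[p]_r$ is $\frac{(d-r)!}{d!}\partial_wp$, and $[p]_r^{\mathsf T}=[p]_{d-r}$. Let
$$M_r(p):=\langle\partial^{=(d-r)}p\rangle$$
be the span of the derivatives of $p$ that have *degree* $r$.

If a linear map $X$ is defined on the columns of $[p]_t$, let $Xp$ be the tensor with $[Xp]_t=X[p]_t$. Thus $X$ acts on the first $t$ indices, and $Xp$ need not be symmetric.

The following facts are immediate for forms $h,p$ of degree $d$.

* **(F1)** The matrix $[p]_r$ has column space $M_r(p)$ and row space $M_{d-r}(p)$. In particular, these spaces have equal dimension.
* **(F2)** If $M_r(h)\subseteq M_r(p)$, then $M_{r'}(h)\subseteq M_{r'}(p)$ for all $r'\le r$, by differentiating.
* **(F3)** If $h=Xp$, then $M_{d-t}(h)\subseteq M_{d-t}(p)$, because the rows of $X[p]_t$ are combinations of the rows of $[p]_t$.

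### 2.1 Non-degeneracy conditions

Let $k=\lceil 2\log s/\log n\rceil$. The conditions of [BGKS22, Section 2.1] are as follows.

1. For each $i$, the forms $\ell_{i1},\dots,\ell_{im}$ are linearly independent. For $r\in\{d-k,d-k-1\}$, the sum over $i$ of the spaces $\mathbb F[\ell_{i1},\dots,\ell_{im}]_r$ of degree $r$ forms is direct.
2. For $r\in\{k,k+1\}$, we have $\langle\partial^{=r}f\rangle=\bigoplus_i\langle\partial^{=r}T_i\rangle$.
3. For each $i$, if linear maps $D$ on $\langle\partial^{=k}g_i\rangle$ and $E$ on $\langle\partial^{=(k+1)}g_i\rangle$ satisfy $\partial_{z_j}D=E\,\partial_{z_j}$ for all $j\in[m]$, then both are scalar multiples of the identity.

Call a degree $d$ form $p$ **$t$-determined** if the only degree $d$ forms $h$ with $M_{d-t}(h)\subseteq M_{d-t}(p)$ are the scalar multiples of $p$. By the chain rule, an invertible linear substitution carries $M_r(p)$ onto $M_r$ of the substituted form. So this property does not depend on the coordinates.

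The algorithm needs only the following two conditions, for some $t$ with $1\le t<d/2$.

* **(A)** The sum of the spaces $C_i:=M_t(T_i)$ is direct.
* **(B)** Every $T_i$ is $t$-determined.

**Lemma 1.** *A non-degenerate circuit with $2\le s\le n^{d/4}$ satisfies (A) and (B) with $t=\min(k,d-k-1)$, and $1\le t<d/2$.*

*Proof.* The bounds on $s$ give $1\le k\le d$. Two nonzero spaces of constants cannot form a direct sum, so Condition 2 excludes $d\in\{k,k+1\}$. Hence $1\le t<d/2$.

*(A).* By (F1), $\dim M_t(p)=\dim\langle\partial^{=r}p\rangle$ for both $r=t$ and $r=d-t$. One of these two values lies in $\{k,k+1\}$, so Condition 2 gives $\dim M_t(f)=\sum_i\dim C_i$. Since $M_t(f)\subseteq\sum_iC_i$, the sum is direct.

*(B).* Fix $i$. As $\ell_{i1},\dots,\ell_{im}$ are independent, we may change coordinates so that $T_i=g:=g_i(x_1,\dots,x_m)$. Suppose $M_{d-t}(h)\subseteq M_{d-t}(g)$, and let $r\in\{k,k+1\}$. Both $r$ and $d-r$ are at most $d-t$. By (F1) and (F2), the column and row spaces of $[h]_r$ lie in those of $[g]_r$.

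The column inclusion says that every linear relation among the rows of $[g]_r$ also holds among the rows of $[h]_r$. So
$$\partial_wg\longmapsto\partial_wh\qquad(w\in[n]^r)$$
is a well-defined linear map. By the row inclusion, it maps $\langle\partial^{=r}g\rangle$ into itself. Call it $D$ for $r=k$ and $E$ for $r=k+1$. For $w\in[n]^k$, both $\partial_{x_j}D$ and $E\,\partial_{x_j}$ send $\partial_wg$ to $\partial_{x_j}\partial_wh$. By Condition 3, $D$ is a scalar $\lambda$. Thus $[h]_k=\lambda[g]_k$, that is, $h=\lambda g$. $\square$

### 2.2 The maps that preserve symmetry

**Lemma 2.** *Let $1\le t<d/2$, and let $f=T_1+\dots+T_s$ be a sum of degree $d$ forms satisfying (A) and (B). Then $C:=M_t(f)$ equals $C_1\oplus\dots\oplus C_s$. Moreover, for a linear map $X:C\to C$, the following are equivalent:*

1. *$XH$ is symmetric for every $H\in M_{t+1}(f)$;*
2. *$X$ acts as a scalar on each $C_i$.*

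*Proof.* By (A), some linear map $\Pi_i$ is the identity on $C_i$ and is zero on every other $C_j$. Then $\Pi_if=T_i$. By (F3) and (F2), $M_r(T_i)\subseteq M_r(f)$ for $r\le d-t$. Since $f=\sum_iT_i$, this gives
$$M_r(f)=M_r(T_1)+\dots+M_r(T_s)\qquad(r\le d-t).\tag{1}$$
This range includes $r=t$ and $r=t+1$. The case $r=t$ is the first claim.

Suppose $X$ acts as $\lambda_i$ on $C_i$. Write $H\in M_{t+1}(f)$ as $\sum_iH^{(i)}$ with $H^{(i)}\in M_{t+1}(T_i)$. The columns of $[H^{(i)}]_t$ lie in $C_i$, so $XH=\sum_i\lambda_iH^{(i)}$ is symmetric.

Conversely, assume statement 1 and put $h=XT_i$. Fixing the last $d-t-1$ indices of $h$ gives a tensor $XH$, where $H\in M_{t+1}(T_i)\subseteq M_{t+1}(f)$. So $h$ is symmetric in positions $1,\dots,t+1$. It is also symmetric in positions $t+1,\dots,d$, on which $X$ does not act. Every adjacent transposition therefore fixes $h$, so $h$ is a form. By (F3) and (B), $h=\lambda_iT_i$ for some scalar $\lambda_i$. In other words, $X[T_i]_t=\lambda_i[T_i]_t$, so $X$ acts as $\lambda_i$ on $C_i$. $\square$

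### 2.3 The algorithm

For $a\in\mathbb F^n$, let
$$f^{[r]}(a):=[f]_r\,a^{\otimes(d-r)}\in M_r(f).$$
Entry $w$ of this tensor is $\frac{(d-r)!}{d!}\partial_wf(a)$. The value $\partial_wf(a)$ is the coefficient of $y_1\cdots y_r$ in $f(a+y_1e_{w_1}+\dots+y_re_{w_r})$, where the $e_j$ are the unit vectors. Interpolation finds it with $(d+1)^r$ queries.

---

**Algorithm 1** Separating the summands

**Input:** a black box for $f$, and an integer $t$.

**Output:** black boxes $\mathcal B_1,\dots,\mathcal B_s$.

**Parameters:** $N=n^{t+1}$, and a set $S\subseteq\mathbb F$ of size $10dN$.

1. Draw $a_1,\dots,a_N$ independently and uniformly from $S^n$, and compute $H_j=f^{[t+1]}(a_j)$. Let $C$ be the span of the columns of all the matrices $[H_j]_t$.
2. Compute a basis of the space of linear maps $X:C\to C$ for which every $XH_j$ is symmetric.
3. Split $C$ into the common eigenspaces of these maps. Let $\Pi_1,\dots,\Pi_s$ be the corresponding projections.
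4. On input $a$, the black box $\mathcal B_i$ returns $(a^{\otimes t})^{\mathsf T}\,\Pi_i\,f^{[t]}(a)$.

---

**Theorem 2.1.** *Let $1\le t<d/2$ and $|\mathbb F|\ge10dn^{t+1}$. Let $f=T_1+\dots+T_s$ be a sum of nonzero degree $d$ forms satisfying (A) and (B). With probability at least $9/10$, Algorithm 1 outputs black boxes for the $T_i$, in some order. The algorithm, and each call to an output black box, takes time $\mathrm{poly}((nd)^t)$.*

*Proof.* Suppose the $H_j$ drawn so far span a proper subspace of $M_{t+1}(f)$. Choose a row vector $\phi$ that vanishes on them but not on $M_{t+1}(f)$. Then $\phi[f]_{t+1}$ is a nonzero form of degree $d-t-1$, whose value at $a$ is $\phi f^{[t+1]}(a)$. By Schwartz–Zippel, the next sample enlarges the span except with probability $d/|S|$. Since $\dim M_{t+1}(f)\le N$, the samples span $M_{t+1}(f)$ except with probability $Nd/|S|=1/10$.

Assume that they do. Their first derivatives then span $M_t(f)$, so Step 1 finds $C=M_t(f)$. By Lemma 2, the solutions in Step 2 are exactly the maps that are scalar on each $C_i$. For $i\ne j$, some solution has different eigenvalues on $C_i$ and $C_j$, and hence so does some basis element. The common eigenspaces are therefore exactly the $C_i$. After renumbering, $\Pi_i[f]_t=[T_i]_t$, and
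$$\mathcal B_i(a)=(a^{\otimes t})^{\mathsf T}\,[T_i]_t\,a^{\otimes(d-t)}=T_i(a).$$

Steps 1 and 4 take time $\mathrm{poly}((nd)^t)$ by interpolation. Step 2 is a linear system with at most $n^{2t}$ unknowns and $\mathrm{poly}(n^t)$ equations. Step 3 refines a splitting of $C$ by the eigenspaces of each of the $s\le n^t$ basis elements in turn. $\square$

*Proof of Theorem 1.1.* If $s=1$, return $f$. Otherwise run Algorithm 1 with $t=\min(k,d-k-1)$. Lemma 1 gives (A) and (B). Since $n^t\le n^k\le ns^2$, the field is large enough for Theorem 2.1. Since also $d\le n$, the running time is $\mathrm{poly}(n,s)$. $\square$

## 3 Non-degeneracy of random circuits

We now verify (A) and (B) for random linear forms and the choices of $g_i$ considered in [BGKS22]. Throughout, $1\le t<d/2$. "Random" means that coefficients are drawn independently and uniformly from a finite set $S\subseteq\mathbb F$.

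### 3.1 Random circuits: Condition (A)

**Lemma 3.** *Let $q=\lfloor n/m\rfloor$ and $s\le\binom{q+t-1}{t}$. For random $\ell_{ij}$, the $sm^t$ tensors*
$$\ell_{ij_1}\otimes\dots\otimes\ell_{ij_t}\qquad(i\in[s],\ j_1,\dots,j_t\in[m])$$
*are linearly independent with probability at least $1-tsm^t/|S|$. In that event, $\ell_{i1},\dots,\ell_{im}$ are independent for each $i$, and (A) holds for every choice of the $g_i$.*

*Proof.* The tensors with a given $i$ span a space containing $C_i$, which gives the last sentence. The maximal minors of the matrix formed by all $sm^t$ tensors have degree $tsm^t$ in the coefficients. By Schwartz–Zippel, it suffices to exhibit one independent choice.

Distinct monomials of degree $t<|\mathbb F|$ are independent as functions on $\mathbb F^q$. So the powers $b^{\otimes t}$ with $b\in\mathbb F^q$ span a space of dimension $\binom{q+t-1}{t}$. Pick $b_1,\dots,b_s$ whose powers are independent, and set
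$$\ell_{ij}=e_j\otimes b_i\in\mathbb F^m\otimes\mathbb F^q\subseteq\mathbb F^n.$$
After regrouping indices, our tensors become $(e_{j_1}\otimes\dots\otimes e_{j_t})\otimes b_i^{\otimes t}$. These are independent. $\square$

### 3.2 Random circuits: Condition (B)

Suppose $M_{d-t}(h)\subseteq M_{d-t}(g)$. Let $P$ be a homogeneous differential operator with constant coefficients, of order at most $d-t$. Then
$$Pg=0\quad\Longrightarrow\quad Ph=0.\tag{2}$$
Indeed, $Ph$ is a form of degree at least $t$ whose order $t$ derivatives all vanish. In particular, $h$ involves only the variables of $g$. So if $g_i$ is $t$-determined and $\ell_{i1},\dots,\ell_{im}$ are independent, then $T_i$ is $t$-determined.

**Lemma 4.** *The following degree $d$ forms are $t$-determined: the product $z_1\cdots z_d$, the determinant, the permanent, iterated matrix multiplication, and the elementary symmetric polynomial in at least $d$ variables.*

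*Proof.* Let $g$ be one of these forms, and let $h$ be as above. Since $d-t\ge2$, (2) shows that $h$ is multilinear, and that two variables share a monomial of $h$ only if they share one of $g$. For each listed family, this implies that every monomial of $h$ occurs in $g$. This settles the product. For the other families we compare coefficients.

*Determinant and permanent.* The operators $\partial_{ia}\partial_{jb}+\partial_{ib}\partial_{ja}$ annihilate the determinant, and the corresponding differences annihilate the permanent (compare [Sha15]). By (2), the coefficients in $h$ of two permutations that differ by a transposition are opposite in the first case and equal in the second. So $h$ is a multiple of $g$.

*Iterated matrix multiplication.* Here $g$ is the sum over source-to-sink paths in a complete layered graph, with one variable per edge. The operator $\partial_{uv}\partial_{vw}-\partial_{uv'}\partial_{v'w}$ annihilates $g$. So changing one internal vertex of a path preserves its coefficient in $h$, and all coefficients are equal.

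*Elementary symmetric polynomial.* It suffices to show that any two $d$-sets $I\cup\{a\}$ and $I\cup\{b\}$ have the same coefficient in $h$. Since $|I|\ge2t$, we can partition $I$ into $\{u_1,\dots,u_t\}$, $\{v_1,\dots,v_t\}$ and a remainder $J$. The operator
$$P=(\partial_a-\partial_b)\prod_{l=1}^t(\partial_{u_l}-\partial_{v_l})\prod_{j\in J}\partial_j$$
has order $d-t$. The form $Pg$ changes sign under each of the transpositions $(a\,b)$ and $(u_l\,v_l)$, so it is divisible by $(z_a-z_b)\prod_l(z_{u_l}-z_{v_l})$. It has degree $t$, so it is zero. Hence $Ph=0$. Applying $\partial_{v_1}\cdots\partial_{v_t}$ and using multilinearity gives $(\partial_a-\partial_b)\big(\prod_{j\in I}\partial_j\big)h=0$, as required. $\square$

The next lemma is essentially the theorem of [Wan18]. Its divisibility argument follows [BGKS22, Lemma 18].

**Lemma 5.** *If $2t+2\le d$, then a random $m$-variate form $g$ of degree $d$ is $t$-determined with probability at least $1-m^{t+1}/|S|$.*

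*Proof.* Let $R=\binom{m+t}{t+1}\le m^{t+1}$. Choose linear forms $\mu_1,\dots,\mu_R$ whose $(t+1)$-st powers are independent. Their $(d-t-1)$-st powers are then independent too, since $d-t-1\ge t+1$. Thus $[\sum_j\mu_j^d]_{t+1}$ has rank $R$. By Schwartz–Zippel, $[g]_{t+1}$ has rank $R$ except with probability $R/|S|$. In that event, no nonzero operator of order $t+1$ annihilates $g$.

Suppose $M_{d-t}(h)\subseteq M_{d-t}(g)$. For each monomial $\mathbf z^\alpha$ of degree $t$, write $\partial^\alpha h=P_\alpha(\partial)g$ with $P_\alpha$ a form of degree $t$. If $z_j\mathbf z^\alpha=z_l\mathbf z^\beta$, then $(z_jP_\alpha-z_lP_\beta)(\partial)$ annihilates $g$, so $z_jP_\alpha=z_lP_\beta$. Such exchanges connect all monomials of degree $t$. Hence the rational function $c=P_\alpha/\mathbf z^\alpha$ does not depend on $\alpha$.

If $m=1$, then $c$ is plainly constant. Otherwise its denominator divides both $z_1^t$ and $z_2^t$, so it is a polynomial of degree zero. Thus $h=cg$. $\square$

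### 3.3 Learning random circuits

**Theorem 3.1.** *Let $1\le t<d/2$ and $s\le\binom{\lfloor n/m\rfloor+t-1}{t}$, and let the $\ell_{ij}$ be random. Let each $g_i$ be one of the forms in Lemma 4 or, if $2t+2\le d$, a random form. Then (A) and (B) hold with probability at least $1-(t+m)sm^t/|S|$.*

*If $n\ge(md)^2$, then every $s\le n^{t/2}$ is allowed. In particular, when $t=k$ satisfies the bounds on $t$, Algorithm 1 learns the summands in time $\mathrm{poly}(n,s)$, and a set $S$ of size $\mathrm{poly}(n,s)$ suffices.*

*Proof.* The first claim follows from Lemmas 3, 4 and 5 by a union bound. If $n\ge(md)^2$, then $q=\lfloor n/m\rfloor\ge d\sqrt n-1\ge t\sqrt n$, so $\binom{q+t-1}{t}\ge(q/t)^t\ge n^{t/2}$. The last claim follows from Theorem 2.1, since $s^2\le n^k\le ns^2$. $\square$

**Remark 3.2.** For $t=k$, these circuits also meet the original Conditions 1–3. Lemma 3 gives Condition 1, by flattening at the first $t$ indices. Equation (1) then gives Condition 2. For Condition 3, applying $D$ to the rows of $[g_i]_k$ yields the same tensor $h$ as applying $E$ to the rows of $[g_i]_{k+1}$. So $h$ is symmetric in its last $d-k$ positions and in its first $k+1$ positions, and is therefore a form. Since $g_i$ is $k$-determined, $h=\lambda g_i$, and both $D$ and $E$ are multiplication by $\lambda$.

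**Remark 3.3.** The separate claim about random circuits in [BGKS22, Lemma 20] is stated for $s\le n^{d/6}$ for the named families, and for $s\le n^{d/4}$ for random $g_i$. Theorem 3.1 covers the first range when $d=3$ or $d\ge5$. For random $g_i$, it reaches the slightly smaller exponent $\frac12(\lfloor d/2\rfloor-1)$. Some restriction at the top of that range is necessary. For $d=4$, $s=n$ and $m\ge2$, Condition 1 asks for $sm>n$ independent linear forms. This does not affect Theorem 1.1, which assumes non-degeneracy and is proved above for all $s\le n^{d/4}$.

## 4 Conclusion and open problems

The summands of a form can be separated whenever their low-degree derivative spaces are independent and each summand is determined by its derivatives. Non-degenerate generalized depth three circuits are one such case. Two questions seem natural.

1. **Noise.** Algorithm 1 uses only explicit matrices. Does it admit a simpler stability analysis than the general one in [CGKMS24]?
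2. **Other measures.** Is there an analogue of the symmetry argument for the projected partial derivatives used in [GKS20]?
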